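# The Price of No Communication in Multi-Player Bandits Is $\tilde\Theta(\sqrt K)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative stochastic bandits in which $m$ players share $K$ arms, cannot communicate, and must avoid collisions altogether. Bubeck, Budzinski and Sellke (2021) obtained regret $O(mK^{11/2}\sqrt{T\log T})$ in this setting. How much of the polynomial factor is unavoidable has remained open. We show that, in the worst case over $m$, the lack of communication multiplies the minimax regret by $\sqrt K$, up to logarithmic factors. With $r=\min\{m,K-m\}$, we give a collision-free strategy with regret $\tilde O(r\sqrt{KT})$ for every $m$ and $K$. We also prove that every collision-free strategy has regret $\Omega(\sqrt{rKT})$ when $m\ge K/2$. In particular, the minimax regret with $K-1$ players is $\tilde\Theta(\sqrt{KT})$, while a centralized learner achieves $O(\sqrt{T\log K})$.

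## 1 Introduction

Several agents often have to learn about resources that only one of them can use at a time. Radios choosing among channels of unknown quality are the standard example. The *multi-player bandit* models this situation (Liu and Zhao, 2010; Anandkumar et al., 2011). In each round, each of $m$ players pulls one of $K$ arms, and players who pull the same arm *collide* and earn nothing. The team aims to occupy the $m$ best arms.

Many strategies for this problem collide on purpose, using the collisions to exchange statistics and imitate a centralized learner. Bubeck and Budzinski (2020) showed that two players on three arms can instead achieve $\tilde O(\sqrt T)$ regret with no collisions at all. Bubeck, Budzinski and Sellke (2021) extended this to any number of players and arms, with regret $O(mK^{11/2}\sqrt{T\log T})$.

These results determine the dependence on $T$ up to logarithms, but they leave the cost of removing communication open. Their bound is nontrivial only for $T$ beyond roughly $K^{11}$, and it exceeds the centralized regret by a factor as large as $K^{13/2}$. We know of no earlier lower bound showing that any power of $K$ must be lost.

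We show that the worst-case loss is $\sqrt K$, up to logarithms. Section 2 defines the model. Section 3 gives a collision-free strategy with regret $\tilde O(r\sqrt{KT})$, where $r=\min\{m,K-m\}$. The regret per player is therefore at most the single-player minimax regret, up to logarithms, however crowded the arms are. Section 4 proves a lower bound of $\Omega(\sqrt{rKT})$ for $m\ge K/2$. Section 5 compares both bounds with centralized learning. Table 1 collects the results.

| Players | Centralized regret | Collision-free upper bound | Collision-free lower bound |
|---|---|---|---|
| $m\le K/2$ | $\Omega(\sqrt{mKT})$ | $\tilde O(m\sqrt{KT})$ | the centralized bound |
| $m=K-r\ge K/2$ | $\Omega(r\sqrt T)$ | $\tilde O(r\sqrt{KT})$ | $\Omega(\sqrt{rKT})$ |
| $m=K-1$ | $\tilde\Theta(\sqrt T)$ | $\tilde O(\sqrt{KT})$ | $\Omega(\sqrt{KT})$ |

*Table 1: Regret for $T\ge K$. The earlier collision-free upper bound is $\tilde O(mK^{11/2}\sqrt T)$ in every row. The first centralized bound is due to Lattimore et al. (2018, Theorem 2), who state it for integer $K/m\ge 8$.*

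The results settle the worst-case price of no communication, and the minimax regret when $K-m$ is polylogarithmic. They do not settle the minimax regret for every $m$, where a gap of $\sqrt r$ remains. We also make no claim of computational efficiency.

Both bounds concern what a player must know before entering an arm. It must know that nobody else is entering and that the previous occupant has left. Our strategy lets players establish these facts one move at a time, so that doubt about a few arms delays only a few moves. Our lower bound shows that establishing the first fact already forces a player to inspect many arms itself.

### 1.1 Related Work and Discussion of the Model

The centralized problem is the bandit with multiple plays of Anantharam et al. (1987). Boursier and Perchet (2019) showed that deliberate collisions let decentralized players approach centralized performance, and Huang et al. (2022) did so without collision sensing. Gan (2026) uses deliberate collisions to obtain square-root regret with adversarial rewards. Boursier and Perchet (2024) survey the area. Forbidding collisions closes this channel, so that each player learns only from its own samples.

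The closest work is that of Bubeck and Budzinski (2020) and Bubeck et al. (2021). Liu and Sellke (2022) characterized the gap-dependent guarantees achievable without communication, up to factors polynomial in $K$ and $\log T$. From this line of work we take four ideas: random thresholds, a hierarchy of decisions, safety margins that depend on depth, and random rotation of the players. There, one ambiguous comparison halts the refinement of the whole assignment. We instead certify individual moves and control how ambiguity spreads between them.

Several other ingredients have precedents. Rounding to a randomly shifted grid is a basic tool in replicable learning (Impagliazzo et al., 2022). Joseph et al. (2016) select multiple arms by taking whole classes in decreasing order and filling the remaining places uniformly from the last class. We use that rule with grid cells as the classes. The stability of random greedy algorithms under input changes appears in Censor-Hillel et al. (2016), and Berger et al. (2022) construct assignments of workers to tasks that change little when the tasks change. Our lower bound resembles the write-conflict argument of Cook et al. (1986) for exclusive-write parallel machines. We prove the versions of these ideas that we need.

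## 2 Model

There are $K\ge2$ arms with unknown means $p\in[0,1]^K$, and $1\le m\le K-1$ labelled players. Write $r=\min\{m,K-m\}$. The players know $K$, $m$ and the horizon $T\ge 2$. They share a random seed, which may include any private randomness.

In each round, each player chooses an arm as a function of the seed and its own past feedback. A player alone on arm $i$ receives and observes an independent $\mathrm{Bernoulli}(p_i)$ reward. Colliding players receive zero. Our results hold whatever they observe in that case.

**Regret.** With $p_{(1)}\ge\dots\ge p_{(K)}$ the sorted means,
$$R_T(p)=T\sum_{i=1}^m p_{(i)}-\mathbb E[\text{total reward of all players}].$$
The *regret of a round* is $\sum_{i\le m}p_{(i)}$ minus the sum of the means of the arms pulled by exactly one player. It lies in $[0,m]$, and its expected sum over rounds is $R_T(p)$. A *centralized* learner chooses $m$ distinct arms in each round and observes all their rewards.

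**Collisions.** We require the whole run to be free of collisions.

**Definition 1.** A strategy is *$\delta$-collision-free* if, for every $p$, the probability that any collision occurs in the $T$ rounds is at most $\delta$.

*Remark 1.* Consider the *idealized run*, in which each player observes an independent sample of its arm even when it collides. This run can be coupled with the real one so that their actions agree up to and including the first collision. Given the seed and $p$, the players in the idealized run are independent. We use this run in both main proofs.

## 3 Any Number of Players: Certified Moves

Our strategy, Handover, has two parts. The first is a *plan*, which specifies how the players would move from random arms to nearly optimal ones if they knew the means. The second is a test that tells each player how much of the plan it can safely carry out.

**The plan.** The seed contains a shift $\xi$, uniform on $[0,1)$ and fixed for the whole run. Let $\tau_\ell=64^{-\ell}$. For $\ell\ge1$, the grid $Z_\ell=\xi+\tau_\ell\mathbb Z$ divides the line into *level-$\ell$ cells* $[z,z+\tau_\ell)$, $z\in Z_\ell$. These grids are nested. At level $0$ the whole line is one cell.

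In each round the seed supplies fresh randomness $\omega$. It consists of a uniformly random *priority order* on the arms and an independent, uniformly random order on the $K^2$ ordered pairs of arms.

For $y\in[0,1]^K$, sort the arms by the level-$\ell$ cell containing $y_i$, with higher cells first and ties broken by priority. Let $O_\ell(y)$ be the first $m$ arms. The set $O_0$ does not depend on $y$. The players are placed on $O_0$ by a fresh, shared, uniformly random bijection.

To pass from level $\ell-1$ to level $\ell$, call the arms of $O_{\ell-1}(y)\setminus O_\ell(y)$ *sources* and those of $O_\ell(y)\setminus O_{\ell-1}(y)$ *targets*. Scan the ordered pairs, matching a pair whenever it consists of an unmatched source followed by an unmatched target. This matches every source and target. Each matched pair is a *level-$\ell$ move*, which sends the player at the source to the target. The level-$\ell$ *instruction* of an arm is the move containing it, or "none".

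**The test.** Each player keeps a confidence box for $p$, built from its own rewards. In each round it traces its path through the plan, level by level. It continues as long as its current arm has the same instruction, and is *clean*, for every vector in the box. It then pulls the arm it has reached.

Informally, a move is clean if three things hold. It is stable under perturbations of the means, its source has been sampled enough, and the moves it depends on were already clean one stage earlier. Section 6.1 gives the exact definition.

**Theorem 1.** *For all $1\le m<K$, $T\ge2$ and $\delta\in(0,1)$, Handover is $\delta$-collision-free and satisfies*
$$\sup_p R_T(p)=O\!\left(r\sqrt{KT}\,\log^3K\,\log^2T\,\sqrt{\log(KT/\delta)}\right).$$

Compared with Bubeck et al. (2021), this saves a factor of $(m/r)K^5$ and loses a factor of order $\log^3K\log^2T$.

We outline the proof here and give it in full in the appendix. The first step is a lag property: anything clean for the true means at one stage is clean throughout every player's confidence box at the next. A player who enters an arm can therefore rely on its previous occupant having left, which rules out collisions.

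For the regret, a level-$\ell$ move changes the reward by at most $\tau_{\ell-1}$, so it suffices to count the moves that are not clean. Such moves originate from arms near a grid point. At precision $\varepsilon$, the random shift puts an arm near the level-$\ell$ grid with probability $O(\varepsilon/\tau_\ell)$. The greedy matching magnifies the resulting uncertainty by only $O(\log K)$. Blocked moves can block further moves at finer levels, but their number grows more slowly than their cost falls. Each level therefore contributes the same order of regret.

## 4 Lower Bound for Collision-Free Strategies

We next show that the factor $\sqrt K$ in Theorem 1 is necessary even when only one arm is left empty.

**Theorem 2.** *Let $K/2\le m<K$ and $T\ge K$. Every $\frac1{200}$-collision-free strategy satisfies*
$$\sup_pR_T(p)\ge 2^{-14}\sqrt{rKT}.$$

The proof is in Section 6.2, and the idea is as follows. Start with all means equal. In any round there are $r$ arms that no player is likely to pull. Fix one of them, $a$. Now lower the means of a random set $I$ of $r$ arms by $\Delta$. To have small regret, the team must occupy $a$, and since the players are independent, one particular player must do so reliably.

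When $\Delta$ is a small multiple of $\sqrt{K/(rT)}$, a given player can detect only a small fraction of the possible sets $I$. Two independent sets $I$ and $I'$ therefore usually send different players to $a$, and neither player can detect the other set. If both sets are lowered, both players pull $a$ and collide.

## 5 The Price of No Communication

Let $R^{\mathrm{cen}}(K,m,T)$ be the minimax regret of a centralized learner. Let $R^{\mathrm{free}}(K,m,T)$ be the minimax regret over $\frac1{200T}$-collision-free strategies.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $T\ge K\ge2$,*
$$c\sqrt{\frac{K}{\log K}}\ \le\ \max_{1\le m<K}\frac{R^{\mathrm{free}}(K,m,T)}{R^{\mathrm{cen}}(K,m,T)}\ \le\ C\sqrt K\,\log^{11/2}T.$$

The upper bound compares Theorem 1 with a centralized lower bound of order $r\sqrt T$. The lower bound comes from $m=K-1$, where a centralized learner observes all arms but one in every round. The proof is in Section 6.3.

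## 6 Appendix

### 6.1 Proofs from Section 3

#### The strategy in full

Replace $\delta$ by $\min\{\delta,1/(mT)\}$, and set
$$L=\lceil\log_2T\rceil,\quad \kappa=\frac1{8L},\quad \lambda=\ln\frac{4mKT}{\delta},\quad \varepsilon_s=2^{-s},\quad c_s=\frac12-2\kappa s.$$
Stage $s=1,\dots,L$ lasts $n_s=\lceil 8\lambda m/(\kappa\varepsilon_{s+1})^2\rceil$ rounds, and play stops after round $T$. Since $n_L\ge T$, these stages suffice. We use levels $0,\dots,L$ and write $d_\ell(z)=\mathrm{dist}(z,Z_\ell)$, which is nonincreasing in $\ell$.

Fix $\xi$. For $y\in[0,1]^K$ and integers $s\le L$, we define by recursion on $s$ when an arm is *$(s,\ell)$-clean for $y$*. This property depends on $\omega$. Alongside it we define
$$q_{s,\ell,i}(y)=\mathbb P_\omega\big[i\in O_\ell(y)\text{ and $i$ is $(s,\ell)$-clean for $y$}\big].$$

**Definition 2 (Clean arms).** Every arm is $(s,0)$-clean. For $s\le1$, no arm is $(s,\ell)$-clean at a level $\ell\ge1$, and we set $w_{s,i}(y)=\infty$. For $s\ge2$, with $1/0=\infty$, let
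$$v_{s,\ell,i}(y)=\frac{\varepsilon_s}{\sqrt{q_{s-2,\ell-1,i}(y)}},\qquad w_{s,i}(y)=\min_{1\le\ell\le L}\max\{v_{s,\ell,i}(y),\,d_\ell(y_i)\},$$
$$B_s(y)=\{y'\in[0,1]^K:\ |y'_i-y_i|\le c_sw_{s,i}(y)\text{ for all }i\}.$$
For $\ell\ge1$, arm $i$ is $(s,\ell)$-clean for $y$ if all of the following hold.

- **(C1)** Its level-$\ell$ instruction is the same for all $y'\in B_s(y)$.
- **(C2)** It is $(s-1,\ell-1)$-clean for $y$, and so is its partner in that instruction, if it has one.
- **(C3)** If the instruction is a move with source $b$, then $v_{s,\ell,b}(y)<d_\ell(y_b)$.

The two ends of a move are either both clean or both unclean, so we also speak of clean moves. The quantities $q$, $v$, $w$ and $B$ do not depend on $\omega$.

> **Handover, for player $j$ in stage $s$**
>
> 1. At the start of the stage, let $N_i$ be the player's number of samples of arm $i$, and let $\hat p_{i,n}$ be the average of the first $n$. Set
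> $$Q_j=\{y\in[0,1]^K:\ |y_i-\hat p_{i,n}|\le\sqrt{\lambda/(2n)}\text{ for all $i$ and }1\le n\le N_i\}.$$
> 2. In each round, start at the assigned arm of $O_0$.
> 3. For $\ell=1,\dots,L$, perform *test $\ell$*. It passes if $Q_j$ is nonempty and, for all $y\in Q_j$, the current arm is $(s,\ell)$-clean for $y$ and has the same level-$\ell$ instruction. If it passes, follow the instruction. Otherwise leave the loop.
> 4. Pull the current arm.

#### Absence of collisions

We begin with the lag property.

**Lemma 1.** *Let $s\le L$, and suppose that $|y_i-p_i|\le\kappa w_{u,i}(p)$ for all $i$ and all $u\le s$. For every $u\le s$, an arm that is $(u-1,\ell)$-clean for $p$ is $(u,\ell)$-clean for $y$. Its instructions at levels $1,\dots,\ell$ are the same for $y$ and $p$.*

*Proof.* We induct on $u$. The claim is trivial for $\ell=0$, and vacuous for $\ell\ge1$ when $u\le2$. Let $u\ge3$.

Membership of an arm in $O_\ell$ is determined by $O_0$ and that arm's instructions. The claim at $u-2$ therefore gives $q_{u-2,\ell,i}(y)\ge q_{u-3,\ell,i}(p)$ for all $\ell$ and $i$. Hence
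$$v_{u,\ell,i}(y)\le\tfrac12v_{u-1,\ell,i}(p).$$
Also $d_\ell(y_i)\le d_\ell(p_i)+\kappa w_{u-1,i}(p)$, so $w_{u,i}(y)\le(1+\kappa)w_{u-1,i}(p)$. Since $\kappa+c_u(1+\kappa)\le c_{u-1}$,
$$y\in B_u(y)\subseteq B_{u-1}(p).$$

This transfers (C1) from $p$ to $y$ and shows that the level-$\ell$ instructions agree. The claim at $u-1$ transfers (C2) and gives agreement at the earlier levels. Finally, (C3) for $p$ implies $w_{u-1,b}(p)\le d_\ell(p_b)$, and so
$$d_\ell(y_b)\ge(1-\kappa)d_\ell(p_b)>\tfrac12v_{u-1,\ell,b}(p)\ge v_{u,\ell,b}(y).\qquad\square$$

Taking $y=p$ shows that cleanliness is preserved as $s$ increases. Thus $v_{s,\ell,i}(p)$ and $w_{s,i}(p)$ are nonincreasing in $s$, and the hypothesis of Lemma 1 needs checking only at $u=s$. By (C2), an $(s,\ell)$-clean arm is also $(s,\ell')$-clean for all $\ell'\le\ell$.

Call stage $s$ *accurate* if, for every player $j$, we have $p\in Q_j$ and $|y_i-p_i|\le\kappa w_{s,i}(p)$ for all $y\in Q_j$ and all $i$. From now on, the plan, cleanliness, and the quantities $q,v,w,B$ refer to $p$ unless another argument is shown.

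**Lemma 2.** *In every round of an accurate stage $s$:*

(a) *Each player follows an initial segment of its planned path, and any level-$\ell$ move it makes is $(s,\ell)$-clean.*

(b) *If $i\in O_\ell(p)$ is $(s-1,\ell)$-clean, then the player whom the plan places at $i$ at level $\ell$ passes tests $1,\dots,\ell$.*

(c) *No collision occurs.*

*Proof.* Part (a) holds because $p\in Q_j$.

For (b), trace the player's path backwards using (C2) and monotonicity in $s$. For each $1\le\ell'\le\ell$, the arm that the plan assigns it just before test $\ell'$ is $(s-1,\ell')$-clean. By Lemma 1, that test passes.

For (c), suppose that two players end at arm $i$, having passed $\ell_1$ and $\ell_2$ tests. The plan puts players on distinct arms at each level, so we may assume $\ell_1<\ell_2$. The first player's planned path next leaves $i$ at some level $\ell>\ell_1$. The second player enters $i$ at some level $\ell'$ with $\ell<\ell'\le\ell_2$.

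By (a), arm $i$ is $(s,\ell')$-clean. By (C2), it is then $(s-1,\ell)$-clean, and so is the target of the first player's level-$\ell$ move. By (b), the first player passed test $\ell>\ell_1$, a contradiction. $\square$

**Lemma 3.** *For every $\xi$, with probability at least $1-\delta$, all stages are accurate.*

*Proof.* We work in the idealized run. By Hoeffding's inequality, all confidence intervals contain their means, except with probability $2mKTe^{-\lambda}$.

For $1\le\ell\le L$, call a round of stage $s$ an *$(\ell,i,j)$-visit* if the plan places player $j$ at arm $i$ at level $\ell-1$ and $i$ is $(s-1,\ell-1)$-clean. This depends only on that round's shared randomness. Visits therefore occur independently across rounds, with probability $q/m$, where $q=q_{s-1,\ell-1,i}$.

If $q\ge(\kappa\varepsilon_{s+1})^2$, the expected number of visits in a completed stage is at least $8\lambda$. By the Chernoff bound, there are at least $n_sq/(2m)$ visits, except with probability $e^{-\lambda}$. There are at most $mKL^2\le2mKT$ such events. So all the events considered hold together with probability at least $1-\delta$. Assume that they do.

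Stage 1 is accurate. Suppose that stage $s$ is accurate and completed, and fix $\ell,i,j$. We must show that every $y$ in the next box $Q_j$ satisfies
$$|y_i-p_i|\le\kappa\max\{v_{s+1,\ell,i},\,d_\ell(p_i)\}.\tag{1}$$
If $w_{s,i}\le d_\ell(p_i)$, this holds because the boxes $Q_j$ shrink. If $q<(\kappa\varepsilon_{s+1})^2$, it holds because the right side exceeds 1.

Suppose that neither case applies. No move out of $i$ at a level $\ell'\ge\ell$ is $(s,\ell')$-clean, because (C3) would give $w_{s,i}\le d_{\ell'}(p_i)\le d_\ell(p_i)$. By Lemma 2(a) and (b), player $j$ therefore pulls $i$ at every visit. It collects $N\ge4\lambda q/(\kappa\varepsilon_{s+1})^2$ samples, so
$$|y_i-p_i|\le\sqrt{2\lambda/N}\le\kappa\varepsilon_{s+1}/\sqrt q=\kappa v_{s+1,\ell,i}.$$
This proves (1). $\square$

Lemmas 2 and 3 show that Handover is $\delta$-collision-free.

#### Stability of the plan

For the analysis, label the arms so that $p_1\ge\dots\ge p_K$, and call $1,\dots,m$ the *top* arms. Let $H=1+\ln K$.

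Let $C_\ell$ be the level-$\ell$ cell containing $p_m$. The arms with means in $C_\ell$ form a set
$$U_\ell=\{m-k_\ell+1,\dots,m+h_\ell\},\qquad k_\ell\ge1,\quad h_\ell\ge0.$$
Put
$$\rho_\ell=\frac{k_\ell}{k_\ell+h_\ell},\qquad \mu_\ell=\frac{k_\ell h_\ell}{k_\ell+h_\ell},\qquad M=\sqrt{r(K-m)}.$$
The sequence $\mu_\ell$ is nonincreasing and at most $r$. Hence
$$\mu_\ell/\sqrt{\rho_\ell}=\sqrt{\mu_\ell h_\ell}\le M.\tag{2}$$

The set $O_\ell(p)$ consists of the arms above $C_\ell$ and a uniformly random $k_\ell$-subset of $U_\ell$. In expectation, it contains $\mu_\ell$ non-top arms and misses $\mu_\ell$ top arms. Both ends of a level-$\ell$ move lie in $U_{\ell-1}$. Its source is either a non-top arm in $O_{\ell-1}(p)$ or a top arm outside $O_\ell(p)$. Therefore
$$\mathbb E_\omega[\text{number of level-$\ell$ moves}]\le2\mu_{\ell-1}.\tag{3}$$

Give arm $i$ the *weight* $1/(m+1-i)$ if $i\le m$, and $1/(i-m)$ otherwise. The total weight is at most $2H$. A set of arms of weight $x$ contains at most $xk_\ell$ top arms of $U_\ell$, and at most $xh_\ell$ non-top arms of $U_\ell$.

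The next two lemmas bound how much the plan can change over a box of mean vectors.

**Lemma 4.** *Let $\ell\ge1$, and let $B=\prod_iJ_i$ be a product of closed intervals with $p_i\in J_i$. Let $\Lambda\subseteq\mathbb R$ be such that the arms with means in $\Lambda$ have weight $x\le1/8$. Suppose that each $J_i$ is contained in $\Lambda$, or lies entirely inside, entirely above or entirely below $C_\ell$. Then the expected number of arms whose membership in $O_\ell(y)$ varies over $y\in B$ is at most $6x\mu_\ell$.*

*Proof.* Drop the subscript $\ell$. Arm $m$ has weight 1, so $p_m\notin\Lambda$. An interval that meets both $C$ and its complement is contained in $\Lambda$, so it lies entirely below or entirely above $p_m$. Let $E^-$ and $E^+$ be the corresponding sets of arms, with sizes $u^-$ and $u^+$.

If $E^-$ is nonempty, let $m+j$ be its largest index. Every arm in $E^-$ has weight at least $1/j$, so $u^-\le xj$. If $j>h$, then $J_{m+j}$ contains the means of arms $m+h+1,\dots,m+j$, so $(j-h)/j\le x$. In either case $j\le8h/7$. The same argument applies above $C$, giving
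$$u^-\le\tfrac87xh\le h/7,\qquad u^+\le\tfrac87xk\le k/7.\tag{4}$$

Let $A$ and $W$ be the sets of arms whose intervals lie above and inside $C$, respectively. Set $n=|W|$, $k'=m-|A|-u^+$ and $h'=n-k'$. Then
$$k-u^+\le k'\le k,\qquad h-u^-\le h'\le h,\qquad n\ge\tfrac67(k+h).$$
Since $k',h'\ge0$, for every $y\in B$ the set $O(y)$ contains all arms with $y_i$ above $C$ and none with $y_i$ below it. Only arms in $W\cup E^-\cup E^+$ can vary.

An arm of $W$ is always selected if it is among the first $k'$ arms of $W\cup E^-$ in priority order. It is never selected if it is among the last $h'$ arms of $W\cup E^+$. So the expected number of varying arms in $W$ is at most
$$n-\frac{nk'}{n+u^-}-\frac{nh'}{n+u^+}\le\frac{ku^-+hu^+}{n}.$$

An arm $i\in E^-$ can be selected only if it is among the first $k'+u^+$ arms of $W\cup E^+\cup\{i\}$. This has probability at most $(k+u^+)/n$. Symmetrically, an arm of $E^+$ can be omitted with probability at most $(h+u^-)/n$. By (4), the total is at most
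$$\frac{2(ku^-+hu^++u^-u^+)}{n}\le6x\mu.\qquad\square$$

**Lemma 5.** *Fix the priority order and a set $B\ni p$ of mean vectors. Suppose that $u$ arms have a membership in $O_{\ell-1}(y)$ or $O_\ell(y)$ that varies over $y\in B$. Over the random order of pairs, the expected number of arms whose level-$\ell$ instruction varies over $B$ is at most $5Hu$.*

*Proof.* Run the scan for all $y\in B$ simultaneously. Give each arm a source copy and a target copy. A copy is *present* for $y$ if the arm is currently an unmatched source, or an unmatched target, respectively.

We maintain three labels. A *sure* copy is present for all $y$, an *absent* copy is present for no $y$, and a *doubtful* copy is unrestricted. Initially, label both copies of the $u$ varying arms doubtful. Every other copy is sure or absent. When a pair is scanned, update the labels as follows.

- If both copies are sure, they are matched for every $y$. Label both absent.
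- If one is sure and the other doubtful, the doubtful one is afterwards present for no $y$. Label it absent, and label the sure one doubtful.
- Otherwise leave the labels unchanged.

The labels remain valid, and there are always $2u$ doubtful copies. Moreover, a pair consisting of a sure copy and a non-absent copy has not yet been scanned.

Suppose that $a\ge1$ source copies are sure. Under $p$, equally many sources and targets are present, so at least $a$ target copies are non-absent. The number $a$ decreases exactly when the scanned pair has a sure source and a non-absent target. Given this event and the past, the target is uniform among the non-absent targets. The source thus becomes doubtful with probability at most $2u/a$.

Summing over $a\le K$, at most $2uH$ sure sources become doubtful in expectation. The same holds for targets. No sure copy remains at the end, so every other initially sure copy has the same partner for all $y$. The expected number of varying instructions is therefore at most $u+4uH\le5Hu$. $\square$

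#### Counting unclean moves

We now show that exploration reaches a level unless the expected number of unclean arms is already comparable to what is at stake there.

For $\ell\ge1$, let $e_{s,\ell}=\varepsilon_s\sqrt{2/\rho_{\ell-1}}$. Starting from $V_{s,0}=\{1,\dots,K\}$ and $\Lambda_{s,0}=\emptyset$, define
$$V_{s,\ell}=\{i\in V_{s-2,\ell-1}\cap U_\ell:\ d_\ell(p_i)>e_{s,\ell}\},$$
$$\Lambda_{s,\ell}=\Lambda_{s-2,\ell-1}\cup\{z\in\mathbb R:\ d_\ell(z)\le2e_{s,\ell}\}.$$
Every arm of $U_\ell\setminus V_{s,\ell}$ has its mean in $\Lambda_{s,\ell}$. Let $x_{s,\ell}$ be the weight of the arms with means in $\Lambda_{s,\ell}$. Let $F_{s,\ell}$ be the expected number, over $\omega$, of arms that are not $(s,\ell)$-clean.

Call $(s,\ell)$ *explored* if $q_{s,\ell,i}\ge\rho_\ell/2$ for all $i\in V_{s,\ell}$ and, when $\ell\ge1$, the pair $(s-2,\ell-1)$ is explored. Every pair $(s,0)$ is explored, since $q_{s,0,i}=m/K=\rho_0$.

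**Lemma 6.** *Let $s\le L$ and $1\le\ell\le L$. If $(s-2,\ell-1)$ is explored and $x_{s,\ell}\le1/8$, then*
$$F_{s,\ell}\le2F_{s-2,\ell-1}+64Hx_{s,\ell}\mu_{\ell-1}.$$
*If also $F_{s,\ell}\le\mu_\ell/4$, then $(s,\ell)$ is explored.*

*Proof.* Write $x=x_{s,\ell}$ and $\Lambda=\Lambda_{s,\ell}$. For $0\le g\le\ell$, put $s_g=s-2(\ell-g)$. For $g\ge1$ we have $s_g\ge2$, since otherwise $e_{s_g,g}\ge1/2$ and $\Lambda=\mathbb R$. Let $J_{u,i}$ denote the $i$th side of the box $B_u(p)$.

*Locating the intervals.* Take $1\le g\le\ell$, $i\in V_{s_{g-1},g-1}$ and $s_g\le u\le s$. Since $(s_{g-1},g-1)$ is explored,
$$v_{u,g,i}\le v_{s_g,g,i}\le e_{s_g,g}.$$
The radius of $J_{u,i}$ is thus at most $\frac12\max\{e_{s_g,g},d_g(p_i)\}$. This leaves two cases.

- **(i)** If $d_g(p_i)>e_{s_g,g}$, then $v_{u,g,i}<d_g(p_i)$, and $J_{u,i}$ lies in a single level-$g$ cell.
- **(ii)** Otherwise, $J_{u,i}\subseteq\Lambda$.

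For an arbitrary arm $i$, apply this with $u=s$ and the largest $g\in\{1,\dots,\ell\}$ for which $i\in V_{s_{g-1},g-1}$. In case (i) with $g=\ell$, the interval lies in one level-$\ell$ cell. In case (i) with $g<\ell$, maximality gives $i\notin U_g$, so the interval is disjoint from $C_g\supseteq C_{\ell-1}$. Hence $B_s(p)$ satisfies the hypothesis of Lemma 4 at level $\ell$, and at level $\ell-1$ when $\ell>1$. Membership in $O_0$ never varies.

*Bounding $F_{s,\ell}$.* By Lemmas 4 and 5, condition (C1) fails for at most $5H\cdot12x\mu_{\ell-1}$ arms in expectation. Each arm has at most one partner, so (C2) fails for at most $2F_{s-1,\ell-1}\le2F_{s-2,\ell-1}$ arms in expectation.

Now consider a source that violates (C3). It lies in $U_{\ell-1}$. Its mean lies in $\Lambda$, since otherwise case (i) applies with $g=\ell$. At most $xh_{\ell-1}$ non-top arms qualify, and each is a source with probability at most $\rho_{\ell-1}$. A top source must lie in $U_\ell$. At most $xk_\ell$ top arms qualify, and each is a source with probability at most $1-\rho_\ell$.

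Counting both ends of each move, (C3) fails for at most $4x\mu_{\ell-1}$ arms in expectation. Adding the three bounds proves the first claim.

*Exploration.* Unroll Definition 2 for $(s,\ell)$-cleanliness. At level $g$ it uses only the index $u=s-(\ell-g)\ge s_g$. The level-$g$ instructions depend on the means only through their level-$g$ cells, and $B_u(p)$ is a product. So, apart from $\omega$, cleanliness depends only on the following data for each arm $i$ and level $g$:

- the level-$g$ cell containing $p_i$;
- the set of level-$g$ cells that $J_{u,i}$ meets;
- whether $v_{u,g,i}<d_g(p_i)$.

By case (i), these data are identical for all $i\in V_{s,\ell}$. The law of $\omega$ is invariant under relabelling the arms. Hence all arms in $V_{s,\ell}$ have the same probability of being unclean, and it is at most $F_{s,\ell}/|V_{s,\ell}|$.

We have $|V_{s,\ell}|\ge(1-x)(k_\ell+h_\ell)$. If $F_{s,\ell}\le\mu_\ell/4\le k_\ell/4$, this probability is at most $\rho_\ell/2$. Each such arm belongs to $O_\ell(p)$ with probability $\rho_\ell$, so $q_{s,\ell,i}\ge\rho_\ell/2$. $\square$

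**Lemma 7.** *For $s\le L$ and $1\le\ell\le L$, the expected number, over $\xi$ and $\omega$, of level-$\ell$ moves that are not $(s,\ell)$-clean is at most $2^{13}H^3M\varepsilon_s/\tau_\ell$.*

*Proof.* First fix $\xi$. Define $\Phi_{s,0}=0$ and
$$\Phi_{s,\ell}=8\Phi_{s-2,\ell-1}+64Hx_{s,\ell}\mu_{\ell-1}.$$
We prove two claims together, by induction on $\ell\ge1$.

1. If $\Phi_{s,\ell}<2\mu_{\ell-1}$, then $F_{s,\ell}\le\Phi_{s,\ell}$.
2. If $\Phi_{s,\ell}<\mu_\ell/4$, then $(s,\ell)$ is explored.

Either hypothesis implies $x_{s,\ell}<1/8$ and $\Phi_{s-2,\ell-1}<\mu_{\ell-1}/4$. Thus $(s-2,\ell-1)$ is explored and $F_{s-2,\ell-1}\le\Phi_{s-2,\ell-1}$. This holds trivially for $\ell=1$ and by induction otherwise. Lemma 6 now gives both claims.

By Claim 1 and (3), the expected number over $\omega$ of unclean level-$\ell$ moves is always at most $\Phi_{s,\ell}$.

It remains to average over $\xi$. Let $G_{s,\ell}$ be $\mu_{\ell-1}$ times the weight of $\{i:d_\ell(p_i)\le2e_{s,\ell}\}$. Both $\mu_{\ell-1}$ and $e_{s,\ell}$ depend on $\xi$, so we sum over the possible scales of $\mu_{\ell-1}$.

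If $\mu_{\ell-1}>0$, then $\nu\le\mu_{\ell-1}<2\nu$ for some power of two $\nu\in[1/2,r]$. There are at most $2H$ such powers. In that case (2) gives $2e_{s,\ell}\le3M\varepsilon_s/\nu$. For fixed $z$ and $t\ge0$, we have $\mathbb P_\xi[d_\ell(z)\le t]\le2t/\tau_\ell$. Therefore
$$\mathbb E G_{s,\ell}\le\sum_\nu2\nu\cdot2H\cdot\frac{6M\varepsilon_s}{\nu\tau_\ell}\le48H^2M\frac{\varepsilon_s}{\tau_\ell}.$$

Since $\mu$ is nonincreasing, $x_{s,\ell}\mu_{\ell-1}\le\sum_{j=0}^{\ell-1}G_{s-2j,\ell-j}$. Also $\varepsilon_{s-2j}/\tau_{\ell-j}=16^{-j}\varepsilon_s/\tau_\ell$. Thus
$$\mathbb E[x_{s,\ell}\mu_{\ell-1}]\le52H^2M\varepsilon_s/\tau_\ell.$$
Unrolling the recursion for $\Phi$ gives
$$\mathbb E\Phi_{s,\ell}\le64\cdot52\,H^3M\frac{\varepsilon_s}{\tau_\ell}\sum_{j\ge0}\Big(\frac8{16}\Big)^j\le2^{13}H^3M\frac{\varepsilon_s}{\tau_\ell}.\qquad\square$$

*Proof of Theorem 1.* We have already shown that the strategy is $\delta$-collision-free. Runs with an inaccurate stage contribute at most $\delta mT\le1$ to the regret.

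Consider a round of an accurate stage $s$. Pulling $O_L(p)$ would incur regret at most $r\tau_L$. Each level-$\ell$ move that is not made adds at most $\tau_{\ell-1}$, because both its ends lie in $U_{\ell-1}$. By Lemma 2(b), every $(s-1,\ell)$-clean move is made. The regret of the round is therefore at most
$$r\tau_L+\sum_{\ell=1}^L\tau_{\ell-1}\cdot\#\{\text{level-$\ell$ moves that are not $(s-1,\ell)$-clean}\}.$$
This is a nonnegative function of $\xi$ and $\omega$ alone. By Lemma 7, its expectation is at most $r\tau_L+2^{20}LH^3M\varepsilon_s$.

Since $n_s\le64\lambda m/(\kappa\varepsilon_s)^2$, summing two geometric series gives
$$\sum_s\min\{n_s,T\}\,\varepsilon_s\le\sum_s\min\Big\{\frac{64\lambda m}{\kappa^2\varepsilon_s},\,T\varepsilon_s\Big\}\le\frac{32\sqrt{\lambda mT}}{\kappa}.$$
Finally, $T\tau_L\le1$ and $mM^2=rm(K-m)\le r^2K$. Hence
$$R_T(p)=O\big(L^2H^3\sqrt\lambda\cdot r\sqrt{KT}\big).\qquad\square$$

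### 6.2 Proofs from Section 4

We first record that independent players can reliably place exactly one player on an arm only if one particular player is likely to go there.

**Lemma 8.** *If independent events each have probability at most $3/4$, then the probability that exactly one occurs is at most $15/16$.*

*Proof.* Let the probabilities be $f_j$, and let $P_0$ and $P_1$ be the probabilities that none and exactly one occur. If $P_0\ge1/16$, we are done. Otherwise,
$$P_1=P_0\sum_j\frac{f_j}{1-f_j}\le4P_0\sum_jf_j\le4P_0\ln\frac1{P_0}\le\frac{\ln16}4<\frac{15}{16}.\qquad\square$$

*Proof of Theorem 2.* Put $\delta=1/200$, $R=\sup_pR_T(p)$ and
$$\Delta=\frac1{128}\sqrt{\frac K{rT}}\le\frac1{128}.$$
For a set $I$ of arms, let $p^I$ equal $\frac12-\Delta$ on $I$ and $\frac12$ elsewhere. We work in the idealized run.

*The random experiment.* Fix a seed $\sigma$ and a round $t$. Under $p^\emptyset$, each player pulls at most one arm with probability greater than $1/2$. So at least $r=K-m$ arms are pulled with probability at most $1/2$ by every player. Let $W(\sigma,t)$ consist of the first $r$ of them.

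Draw the seed $\sigma$, a uniform round $t$, and a uniform arm $a\in W(\sigma,t)$. Let $f_j(I)$ be the probability, given $(\sigma,t,a)$, that player $j$ pulls $a$ in round $t$ under $p^I$. Thus $f_j(\emptyset)\le1/2$ for all $j$.

Independently of these draws and of each other, draw uniform $r$-subsets $I$ and $I'$ of the arms. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation conditioned on $a\notin I\cup I'$. This conditioning preserves the law of $(\sigma,t,a)$. Given these three variables, $I$ and $I'$ are independent uniform $r$-subsets avoiding $a$. Since $r\le K/2$, the conditioning multiplies probabilities by at most 4, and by at most 2 for events that do not involve $I'$.

*One player barely notices a random set.* Fix $(\sigma,t,a)$, a player $j$ and a set $G$. Let $N_i$ be the expected number of pulls of arm $i$ by player $j$ under $p^G$, given $\sigma$.

We have $\mathrm{kl}(\frac12,\frac12-\Delta)\le4\Delta^2$. By the chain rule, the divergence from the law of this player's observations under $p^G$ to their law under $p^{G\cup I}$ is at most $4\Delta^2\sum_{i\in I}N_i$. Its average over $I$ is at most $4\Delta^2Tr/(K-1)\le8\Delta^2Tr/K$. Pinsker's and Jensen's inequalities give
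$$\mathbb E'_I\,|f_j(G\cup I)-f_j(G)|\le2\Delta\sqrt{rT/K}=\frac1{64}.\tag{5}$$

*Small regret forces an owner.* The *owner* $o(I)$ is the smallest $j$ with $f_j(I)>3/4$, if there is one. Let $\beta=\mathbb P'[I\text{ has no owner}]$. The players are independent given the seed and the instance. By Lemma 8, with $\mathbb P'$-probability at least $\beta/16$, the number of players on $a$ in round $t$ under $p^I$ differs from one.

On this event, either the run contains a collision, or it contains none and $a\notin I$ is vacant. In a run without collisions, the regret of a round is $\Delta$ times the number of vacant arms outside $I$. Before conditioning, $I$ is independent of the seed, $t$ is uniform, and $a$ is uniform on $r$ arms. Hence
$$\frac\beta{16}\le2\Big(\delta+\frac R{r\Delta T}\Big).\tag{6}$$

*Owners collide.* By (5) with $G=\emptyset$ and Markov's inequality, any fixed player is the owner of $I'$ with conditional probability at most $1/16$. So, with $\mathbb P'$-probability at least $1-2\beta-1/16$, the owners $j=o(I)$ and $j'=o(I')$ exist and differ.

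In that case, the conditional probability that both pull $a$ in round $t$ under $p^{I\cup I'}$ is at least
$$f_j(I\cup I')+f_{j'}(I\cup I')-1\ \ge\ \frac12-|f_j(I\cup I')-f_j(I)|-|f_{j'}(I\cup I')-f_{j'}(I')|.$$
Given $(\sigma,t,a,I)$, the player $j$ is fixed and $I'$ is still uniform among the $r$-subsets avoiding $a$. So (5), with $G=I$, bounds the expected contribution of the first absolute value by $1/64$. The second is symmetric.

Before conditioning, $I\cup I'$ is independent of the seed, so a collision has probability at most $\delta$. Therefore
$$4\delta\ge\frac12\Big(1-2\beta-\frac1{16}\Big)-\frac2{64}=\frac7{16}-\beta.$$
Combining this with (6),
$$\frac R{r\Delta T}\ge\frac1{32}\Big(\frac7{16}-4\delta\Big)-\delta\ge\frac1{128}.$$
Thus $R\ge r\Delta T/128=2^{-14}\sqrt{rKT}$. $\square$

### 6.3 Proofs from Section 5

We need a centralized lower bound that holds for every $m$. It follows from a standard two-point argument.

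**Lemma 9.** *$R^{\mathrm{cen}}(K,m,T)\ge r\sqrt T/40$.*

*Proof.* Let $\Delta=1/(10\sqrt T)$, and form $r$ disjoint pairs of arms. Independently in each pair, assign the means $\frac12+\Delta$ and $\frac12-\Delta$ in uniformly random order. Give the remaining arms mean 0 if $m\le K/2$, and mean 1 otherwise.

Exactly $m$ arms have mean above $1/2$. If $O^*$ is this set, pulling an $m$-set $O$ incurs regret $\sum_{i\in O\triangle O^*}|p_i-\frac12|$.

Each arm is sampled at most $T$ times. So exchanging the means in one pair changes the law of the history by a divergence of at most
$$2T\cdot\frac{4\Delta^2}{1/4-\Delta^2}\le\frac13,$$
and hence by total variation at most $1/2$. In each round, the first arm of each pair therefore lies in $O\triangle O^*$ with probability at least $1/4$. The expected regret is at least $r\Delta T/4$. $\square$

*Proof of Theorem 3.* The upper bound follows from Theorem 1, Lemma 9 and $K\le T$.

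For the lower bound, take $m=K-1$. We use the following result of Alon et al. (2015) for the *loopless clique*. If a learner chooses one of $K$ actions with losses in $[0,1]$, and observes the losses of all the other actions, then it can guarantee expected regret $O(\sqrt{T\log K})$ against any fixed sequence of losses.

Let the action be the arm left empty, and let its loss be that arm's reward. This gives $R^{\mathrm{cen}}(K,K-1,T)=O(\sqrt{T\log K})$. Theorem 2 gives $R^{\mathrm{free}}(K,K-1,T)\ge2^{-14}\sqrt{KT}$, and dividing completes the proof. $\square$
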